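# Equilibrium Portfolio Selection under Utility–Risk Criteria on Log Returns: The Role of Self-Fulfilling Gambles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies time-consistent portfolio selection when log returns are ranked by a smooth, locally risk-averse function of an expected utility and of polynomially growing risk statistics. The utility is smooth and concave, has an exponential left tail, and dominates the criterion when returns are very bad. We isolate an obstruction that depends only on the criterion: a *self-fulfilling gamble*, that is, a position in a fair asset which each self holds only because the later selves do. If there is no such gamble, then every Brownian market with bounded, possibly path-dependent coefficients has an unconstrained equilibrium, on any horizon, with the equilibrium inequality holding at almost every time. In uniformly elliptic factor models the inequality holds at every time, and the equilibrium is unique among strategies with bounded conditional expected utility. We exclude gambles for convex shortfall penalties and for the utility–variance criterion, with any such utility and any constant weight. In particular, we obtain exact equilibria for all correlations, a problem left open by Cao, Liang, Wang and Yu for exponential utility. An explicit nonlinear trade-off between utility and variance admits a gamble, and uniqueness fails for it.

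**Keywords:** time-inconsistent control, incomplete market, log return, quadratic BSDE system, sunspot equilibrium.

## 1 Introduction

Portfolio choice is usually modelled by expected utility (Merton, 1971) or by a trade-off between return and risk (Markowitz, 1952). The two can be combined, for instance through a risk constraint (Basak and Shapiro, 2001) or a deviation penalty (Wong et al., 2017). Building on the mean–variance analysis of log returns in Dai et al. (2021), Cao et al. (2025) proposed the criterion
$$
J_t=\mathbb E_t[U(\xi_t)]-\frac\gamma2\operatorname{Var}_t[\xi_t],\qquad \xi_t=\log(W_T/W_t),\tag{1.1}
$$
where $W$ is the wealth process. Both the variance and the moving reference point $W_t$ make (1.1) time-inconsistent. One therefore looks for an intrapersonal equilibrium (Strotz, 1955; Ekeland and Lazrak, 2006; Hu et al., 2012).

For exponential $U$, Cao et al. (2025) derive a two-dimensional quadratic system of backward stochastic differential equations (BSDEs). They solve it in a one-factor model when the correlation $\rho$ between stock and factor is zero, or when strategies are constrained to be bounded. For the unconstrained problem with $\rho\ne0$, they show that the a priori boundedness conditions of Xing and Žitković (2018) fail, and they construct an approximate equilibrium. They also point out that the few known results in incomplete markets depend on the particular model, and they call for a common framework.

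We develop such a framework, with exact equilibria, for the criteria
$$
J_t=G\big(\mathbb E_t[U(\xi_t)],\,\mathbb E_t[\Psi(\xi_t)]\big),\tag{1.2}
$$
where $\Psi$ collects the risk statistics. For general $U$ the equilibrium equations do not close on finitely many moments. They form a quadratic BSDE in a function space.

Consider an asset with no risk premium. A risk-averse self may still buy it to hedge the trades that she expects from her successors. If these hedging demands sustain one another, we speak of a self-fulfilling gamble (Definition 4.1). Under the smoothness, tail and risk-aversion conditions of Assumption 2.2, we prove the following.

1. If the criterion admits no gamble, an equilibrium exists in every Brownian market with bounded coefficients (Theorem 5.1). No Markov structure, trading constraint or smallness condition is needed. The equilibrium inequality holds at almost every time.
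2. Under the same hypothesis, in uniformly elliptic factor models the inequality holds at every time, and the equilibrium is unique among strategies with bounded conditional expected utility (Theorem 6.2).
3. The criterion (1.1) admits no gamble for any constant $\gamma\ge0$, and neither do convex shortfall penalties (Theorem 4.2). This settles the existence problem of Cao et al. (2025) for all $\rho\in[-1,1]$.
4. Some smooth functions of exponential utility and variance do admit gambles. The hypothesis in item 2 cannot be dropped (Proposition 7.1).

The proof has three ingredients. A nonlinear Lyapunov function gives an a priori bound for every criterion in the class. A rescaling argument shows that any concentration of trading on vanishing time intervals produces a gamble. Finally, a selection principle gives strongly convergent approximations using only the fact that they are built backward in time. This principle replaces the parabolic compactness that is available only in Markovian models.

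We now compare with the closest studies. Liang, Wang and Xia (2024) treat general preferences over returns, with deterministic coefficients and deterministic strategies. Liang, Xia and Yuan (2023) prove verification theorems for law-dependent preferences over terminal wealth. With random coefficients, they treat weighted utility through a special two-dimensional system. Lü et al. (2026) solve equilibrium HJB equations globally when the costs depend on the initial time, the data are bounded and the diffusion is uniformly elliptic. Here the criterion depends on the initial state, and the controlled volatility is unbounded and may vanish.

Non-Markovian quadratic systems can fail to have solutions (Frei and dos Reis, 2011). Existence is known under conditions such as small data (Tevzadze, 2008) or triangular structure (Jackson and Žitković, 2022). Wang (2026) proves existence for all bounded terminal values for a family of two-dimensional systems driven by one Brownian motion. That proof uses relative interiors and degree theory in the plane, and the paper also gives examples of non-uniqueness.

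Several of our tools have antecedents. Lyapunov functions for quadratic systems come from Bensoussan and Frehse (2002) and Xing and Žitković (2018). Gambles resemble nonconstant manifold-valued martingales with a constant terminal value, and Proposition 4.4 is in the spirit of the tightness arguments of Kendall (1991). The contraction in Section 6 uses small BMO norms on short intervals, as in Tevzadze (2008) and Harter and Richou (2019).

Section 2 formulates the problem and Section 3 characterizes equilibria. Section 4 introduces gambles and proves the a priori estimates. Sections 5 and 6 treat existence and uniqueness, Section 7 gives the counterexample, and Section 8 concludes. The appendices contain BMO inequalities and technical proofs.

**Notations.** Fix $T>0$. Let $\mathbb F=(\mathcal F_t)$ be the augmented filtration of a $d$-dimensional Brownian motion $B$, and write $\mathbb E_\tau=\mathbb E[\,\cdot\,|\mathcal F_\tau]$.

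- For $I=[t_1,t_0]$, let $\|f\|_I^2=\sup_{t\in I}\|\mathbb E_t\int_t^{t_0}|f_s|^2ds\|_\infty$, and let $\|f\|_{\rm BMO}=\|f\|_{[0,T]}$.
- $\mathbb L^2=L^2(dt\otimes d\mathbb P)$. For a law $\mu$ on $\mathbb R$, $\mu(f)=\int f\,d\mu$.
- A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.
- The positive constants $c$ and $C$ may change from line to line.

## 2 Problem Formulation

The market has a bond with rate $r$ and $d_0\le d$ stocks driven by $B^1,\dots,B^{d_0}$. Their volatility matrix is $\sigma$ and the market price of risk is $\theta$. We regard $\mathbb R^{d_0}$ as a subspace of $\mathbb R^d$, with orthogonal projection $\mathsf P$.

**Assumption 2.1.** The processes $r,\theta,\sigma,\sigma^{-1}$ are progressively measurable and bounded.

If $\pi$ is the vector of wealth proportions and $u=\sigma^\top\pi$, then $R^u=\log(W/W_0)$ satisfies
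$$
dR^u_t=a_t(u_t)\,dt+u_t\cdot dB_t,\qquad a_t(u)=r_t+\theta_t\cdot u-\tfrac12|u|^2.\tag{2.1}
$$
We use (2.1) for every progressive $\mathbb R^d$-valued process $u$ with $\int_0^T|u|^2dt<\infty$, and call such a process an *exposure*. It is a *strategy* if $\mathsf Pu=u$. Put $\xi^u_t=R^u_T-R^u_t$.

Let $\mathbb H$ be a separable Hilbert space and $\Phi=(U,\Psi):\mathbb R\to\mathbb R\times\mathbb H$. The objective is
$$
J(t,u)=G(\mathbb E_t[\Phi(\xi_t^u)]).
$$
The local utility at a law $\mu$, in the sense of Machina (1982), is $\phi_\mu(x)=\langle\nabla G(\mu(\Phi)),\Phi(x)\rangle$.

**Assumption 2.2.** There are constants $\zeta,p,L_0>0$ such that the following hold with $w(x)=e^{-\zeta x}+e^{x/2}$.

1. $U$ is smooth, $U'>0\ge U''$, $|U^{(j)}|\le C_jw$ for all $j\ge0$, and $\liminf_{x\to-\infty}e^{\zeta x}U'(x)>0$.
2. $\Psi$ is smooth, $|\Psi^{(j)}(x)|\le C_j(1+|x|)^p$ for all $j\ge 0$, and $G\in C^2(\mathbb R\times\mathbb H)$.
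3. $\mu(\phi_\mu'-\phi_\mu'')>0$ for every law $\mu$ with $\mu(w)<\infty$.
4. If $(y_0,y_1)=\mu(\Phi)$ for such a law and $y_0\le-L_0$, then at this point $\partial_{y_0}G>0$ and $|\nabla_{y_1}G|\le C(1+|y_1|)^p\,\partial_{y_0}G$.

Condition 3 expresses aversion to a small, independent, fair proportional risk. Condition 4 says that the utility term dominates for very bad returns. Both assumptions are in force throughout.

**Example 2.3.** Condition 1 holds for $U(x)=-e^{-\zeta x}/\zeta$, and also when $U'(x)=(1+e^{-x})^\zeta$. For any $U$ satisfying it, the other conditions hold in the following cases.

(i) The criterion (1.1) with constant $\gamma\ge0$. Here $\Psi(x)=(x,x^2)$ and $\mu(\phi_\mu'-\phi_\mu'')=\mu(U'-U'')+\gamma$.

(ii) Shortfall penalties $\mathbb E_t[U(\xi_t)]-F(\mathbb E_t[\Psi(\xi_t)])$. Here $\Psi$ has finitely many convex nonincreasing components satisfying condition 2. The function $F\in C^2$ is convex and nondecreasing in each variable, with a polynomially growing gradient.

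(iii) Deviation penalties $\mathbb E_t[U(\xi_t)]-\mathbb E_t[D(\xi_t-\mathbb E_t\xi_t)]$, where $D$ is a convex polynomial.

**Definition 2.4.** An exposure is *admissible* if $\ell(u):=\sup_t\|\mathbb E_te^{-\zeta\xi_t^u}\|_\infty<\infty$.

**Definition 2.5.** An admissible strategy $u$ is an *equilibrium at time $t$* if, for every bounded $\mathcal F_t$-measurable $\eta$ with values in $\mathbb R^{d_0}$,
$$
\limsup_{\varepsilon\downarrow0}\frac{J(t,u+\sigma^\top\eta\mathbf 1_{[t,t+\varepsilon)})-J(t,u)}{\varepsilon}\le0\quad\text{a.s.}
$$
The upper limit is taken in the essential sense. We call $u$ an *equilibrium* if it is one at almost every $t\in[0,T)$.

**Remark 2.6.** Admissibility means that $\mathbb E_t[U(\xi_t^u)]$ is uniformly bounded. By Lemma 2.7 it implies admissibility in the sense of Cao et al. (2025), and by Lemma 3.2 it is preserved by the perturbations above. Cao et al. require the inequality at every $t$, which we obtain in factor models. For general random coefficients, an almost-everywhere notion is also used by Liang, Xia and Yuan (2023).

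We next introduce the state space. Let $\kappa=\zeta+1$ and
$$
\mathbb W_k=H^{k+1}(\mathbb R,e^{-2\kappa|x|}dx;\,\mathbb R\times\mathbb H),\qquad k\ge0,
$$
with norm $\|\cdot\|_k$. Primes denote derivatives in $x$, and $|y^{(j)}(0)|\le C\|y\|_k$ for $j\le k$. The shifts $\mathsf S_xy=y(x+\cdot)$ form a strongly continuous group on $\mathbb W_k$, with
$$
\|\mathsf S_x\|\le e^{\kappa|x|},\qquad \|\mathsf S_x\Phi\|_k\le C_kw(x).
$$
Put $y_\mu=\int\mathsf S_x\Phi\,\mu(dx)$. For $q>1$, the set
$$
\mathcal C(q,C_0)=\{y_\mu:\mu(w^q)\le C_0\}\tag{2.2}
$$
is convex. It is compact in every $\mathbb W_k$, being the continuous image of a weakly compact set of laws. In particular, all the norms $\|\cdot\|_k$ induce the same uniform structure on it.

We write $G(y)=G(y(0))$ and $DG(y)[z]=\langle\nabla G(y(0)),z(0)\rangle$, and set
$$
m(y)=DG(y)[y'],\qquad K(y)=DG(y)[y'-y''].
$$
On each set (2.2), the maps $DG$, $m$ and $K$ are bounded and Lipschitz for $\|\cdot\|_2$. Since $K(y_\mu)=\mu(\phi_\mu'-\phi_\mu'')$, we also have $K\ge c>0$ there.

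The state process is $Y^u_t=\mathbb E_t[\mathsf S_{\xi_t^u}\Phi]$, so that $J(t,u)=G(Y_t^u)$. We omit the superscript $u$ when it is clear.

**Lemma 2.7.** For every $L$ there are $q>1$ and $C_0$ such that the following hold whenever $\ell(u)\le L$.

1. $\mathbb E_\tau[w(R_{\tau'}-R_\tau)^q]\le C_0$ for all stopping times $\tau\le\tau'$. The process $Y$ is continuous, with values in $\mathcal C_L:=\mathcal C(q,C_0)$.
2. There is a process $Z=(Z^1,\dots,Z^d)$ such that, in every $\mathbb W_k$,
$$
dY_t=-\mathcal L_t(u_t,Y_t,Z_t)\,dt+Z_t\cdot dB_t,\qquad Y_T=\Phi,\tag{2.3}
$$
where $\mathcal L_t(u,y,z)=a_t(u)y'+\frac12|u|^2y''+u\cdot z'$.
3. The process $\beta_k:=1+|u|+\|Z\|_k$ satisfies $\|\beta_k\|_{\rm BMO}\le C(L,k)$, and
$$
\|\mathcal L(u,Y,Z)\|_k\le C(1+|u|)\beta_{k+1}.\tag{2.4}
$$
4. Let $v$ also be admissible and fix $t$. Put $\delta Y=Y^v-Y^u$, $\delta Z=Z^v-Z^u$, $\Delta_s=R^v_s-R^v_t$ and $F=\mathcal L(v,Y^u,Z^u)-\mathcal L(u,Y^u,Z^u)$. Then
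$$
d(\mathsf S_{\Delta_s}\delta Y_s)=\mathsf S_{\Delta_s}\big\{-F_s\,ds+(\delta Z_s+v_s\,\delta Y_s')\cdot dB_s\big\},\qquad s\ge t.\tag{2.5}
$$

*Proof.* See Appendix B.1. ∎

We will often use the following *locality*, which is immediate from the definition of $Y$. If two admissible exposures agree on $[t,T]\times H$ with $H\in\mathcal F_t$, then so do their pairs $(Y,Z)$.

## 3 A Necessary and Sufficient Condition for Time-Consistent Equilibria

For an admissible exposure, define the $\mathbb R^d$-valued process
$$
\Gamma_t(u)=\frac{m(Y_t)\theta_t+DG(Y_t)[Z_t']}{K(Y_t)}.
$$
It is the sum of a myopic demand and a hedging demand. For (1.1) with exponential utility, $\mathsf P\Gamma$ is the expression in Theorem 3.1 of Cao et al. (2025). Put $e(t,\varepsilon)=\mathbb E_t\int_t^{t+\varepsilon}\beta_2^2\,ds$.

**Theorem 3.1.** An admissible strategy is an equilibrium if and only if
$$
u=\mathsf P\Gamma(u)\qquad dt\otimes d\mathbb P\text{-a.e.}\tag{3.1}
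$$
In that case it is an equilibrium at every $t$ for which $e(t,\varepsilon)=o(\sqrt\varepsilon)$ a.s.

The proof rests on the following expansion.

**Lemma 3.2.** Let $u$ be admissible, and let $h$ be bounded, progressive and supported in $[t,t+\varepsilon)$. Then $u+h$ is admissible and
$$
\Big|J(t,u+h)-J(t,u)-\mathbb E_t\!\int_t^{t+\varepsilon}\!K(Y_s)\Big(h_s\cdot(\Gamma_s(u)-u_s)-\tfrac12|h_s|^2\Big)ds\Big|\le C\sqrt\varepsilon\,e(t,\varepsilon).
$$
The constant depends on $(u,h,t,\varepsilon)$ only through bounds on $\ell(u)$ and $\|h\|_\infty$.

*Proof.* See Appendix B.2. ∎

*Proof of Theorem 3.1.* For almost every $t$ we have $\mathbb E\,e(t,\varepsilon)=O(\varepsilon)$, and hence $\sum_j2^{j/2}e(t,2^{-j})<\infty$ a.s., the sum being over large $j$. Since $e$ is monotone in $\varepsilon$, this gives $e(t,\varepsilon)=o(\sqrt\varepsilon)$ a.s.

Under (3.1), the integrand in Lemma 3.2 is nonpositive for $h=\sigma^\top\eta\mathbf 1_{[t,t+\varepsilon)}$. This proves sufficiency and the last assertion.

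Conversely, let $u$ be an equilibrium and let $\eta$ be a constant rational vector. By Lebesgue's differentiation theorem for $L^1(\mathbb P)$-valued functions, Lemma 3.2 gives
$$
\sigma_t^\top\eta\cdot(\Gamma_t-u_t)\le\tfrac12|\sigma_t^\top\eta|^2\qquad dt\otimes d\mathbb P\text{-a.e.}
$$
As $\eta$ is arbitrary and $\sigma_t$ is invertible, (3.1) follows. ∎

We call an admissible exposure *balanced* if $u\cdot\Gamma(u)=|u|^2$, that is,
$$
m(Y)\,\theta\cdot u+DG(Y)[u\cdot Z']=K(Y)|u|^2.\tag{3.2}
$$
This says that no self wishes to rescale her position. Every equilibrium is balanced.

## 4 Self-Fulfilling Gambles and A Priori Estimates

### 4.1 Gambles

When $r=\theta=0$, equation (3.2) involves only covariations, so it makes sense on any stochastic basis.

**Definition 4.1.** A *self-fulfilling gamble* consists of a law $\nu$ and a continuous martingale $(M_t)_{t\in[0,\infty]}$, on some filtered probability space satisfying the usual conditions. With $R=M-\frac12\langle M\rangle$, we require the following.

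1. $M_0=0$ and $0<\mathbb E\langle M\rangle_\infty<\infty$.
2. For some $q>1$, $\nu(w^q)<\infty$ and $\mathbb E_t[w(R_\infty-R_t)^q]$ is uniformly bounded.
3. The process $Y_t=\mathbb E_t[\mathsf S_{R_\infty-R_t}y_\nu]$ is continuous, and
$$
DG(Y_t)\big[d\langle Y',M\rangle_t\big]=K(Y_t)\,d\langle M\rangle_t.\tag{4.1}
$$

Here $Y$ stays in a set of the form (2.2). It is a semimartingale because $\mathsf S_RY$ is a martingale. Equation (4.1) is the first-order condition for holding the fair asset $e^R$ when the return is followed by an independent return with law $\nu$.

The definition involves the criterion but not the market. Any nonzero equilibrium of a market with $r=\theta=0$ gives a gamble with $\nu=\delta_0$.

**Theorem 4.2.** There is no gamble in either of the following cases.

(a) $J=\mathbb E_t[(U+\psi)(\xi_t)]+F(\mathbb E_t\xi_t)$, with $\Psi(x)=(x,\psi(x))$. This includes (1.1).

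(b) $G$ is concave, and every $\phi_\mu$ is nondecreasing and concave. This includes Example 2.3(ii).

*Proof.* Suppose that a gamble exists. The process $\frac12\mathbb E_t[\langle M\rangle_\infty-\langle M\rangle_t]=-\mathbb E_t[R_\infty-R_t]$ is bounded, so $M$ is a BMO martingale. The Itô computation and the stopping argument in Steps 2 and 3 of Appendix B.1 apply to any continuous martingale $\mathsf S_RY$ with $Y$ bounded. They give
$$
dY=dN-\tfrac12(Y''-Y')\,d\langle M\rangle-d\langle Y',M\rangle,\qquad Y_\infty=y_\nu,\tag{4.2}
$$
where $N$ is a BMO martingale in every $\mathbb W_k$.

(a) Let $f=U+\psi$ and
$$
V^j_t=\mathbb E_t\int f^{(j)}(R_\infty-R_t+x)\,\nu(dx),
$$
with martingale part $N^j$. The component of $Y'$ that corresponds to the function $x$ is constant. Hence (4.1) reads $d\langle V^1,M\rangle=K\,d\langle M\rangle$, and the Kunita–Watanabe inequality gives
$$
d\langle M\rangle\le C\,d\langle V^1\rangle.\tag{4.3}
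$$
By (4.2),
$$
dV^1=dN^1-d\langle H,M\rangle,\qquad H:=N^2+\tfrac12\int(V^3-V^2)\,dM,
$$
and $H$ is a BMO martingale. By (4.3) and the Kunita–Watanabe inequality, $d\langle H,M\rangle=\lambda\,d\langle V^1\rangle$ for a predictable process $\lambda$ with $\lambda^2d\langle V^1\rangle\le C\,d\langle H\rangle$.

Thus $\int\lambda\,dN^1$ is a BMO martingale, and its stochastic exponential defines an equivalent probability measure. Under this measure $V^1$ is a bounded martingale with the constant terminal value $\nu(f')$. So $V^1$ is constant. Then (4.3) gives $M=0$, a contradiction.

(b) By (4.1), the finite variation part of (4.2), paired with $DG(Y)$, equals $-\frac12K\,d\langle M\rangle$. Itô's formula and the concavity of $G$ give
$$
G(Y_0)\ge G(y_\nu)+\tfrac12\mathbb E_0\int_0^\infty K\,d\langle M\rangle.
$$
On the other hand, the concavity of $G$ and of $\phi_\nu$ gives
$$
G(Y_0)-G(y_\nu)\le\mathbb E_0\int\big(\phi_\nu(R_\infty+x)-\phi_\nu(x)\big)\nu(dx)\le\nu(\phi_\nu')\,\mathbb E_0R_\infty\le0.
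$$
Hence $M=0$, again a contradiction. ∎

### 4.2 A global bound

The next bound holds whether or not gambles exist.

**Proposition 4.3.** There is a constant $L_*$ such that $\ell(u)\le L_*$ for every balanced exposure $u$.

*Proof.* No constant in this proof depends on $u$. Put $\alpha_t=\mathbb E_te^{-\zeta\xi_t}$. Step 1 of Appendix B.1 gives $\mathbb E_te^{\xi_t/2}\le C$ and $\alpha\ge c$.

Let $\varpi$ denote any process of the form $C\,\mathbb E_t(1+|\xi_t|)^j$. By Jensen's inequality, a product of such processes is bounded by another one. Moreover, $\varpi\le\epsilon\alpha+C_\epsilon$ for every $\epsilon>0$.

Write $Y=(Y^U,Y^\Psi)$ and $Z=(Z^U,Z^\Psi)$, and put $k_t=\mathbb E_t[(U'-U'')(\xi_t)]$. Assumption 2.2 gives
$$
k\ge c\alpha-C,\qquad c\alpha-C\le-Y^U(0)\le C\alpha,\qquad |(Y^U)'(0)|\le C\alpha,\qquad\|Y^\Psi\|_3\le\varpi.
$$
For a constant $n$ to be chosen, consider
$$
\Lambda_t=-Y^U_t(0)+\|Y^\Psi_t\|_1^2+n\,\mathbb E_t\xi_t.
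$$
We estimate the drifts of its three terms.

On $\{Y^U(0)\le-L_0\}$, divide (3.2) by $\partial_{y_0}G$. Condition 4 of Assumption 2.2 yields
$$
\big|\theta\cdot u\,(Y^U)'(0)+u\cdot(Z^U)'(0)-k|u|^2\big|\le\varpi|u|\big(1+|u|+\|Z^\Psi\|_1\big).
$$
By (2.3), the drift of $-Y^U(0)$ is $(r+\theta\cdot u)(Y^U)'(0)+u\cdot(Z^U)'(0)-\frac12k|u|^2$. On the same set it is therefore at least
$$
\tfrac12k|u|^2-C\alpha-\varpi(1+|u|^2)-\tfrac12\|Z^\Psi\|_1^2.
$$

Integration by parts in $x$ gives $|\langle y,z'\rangle_1|\le C\|y\|_2\|z\|_1$. Hence the drift of $\|Y^\Psi\|_1^2$ is at least $\frac12\|Z^\Psi\|_1^2-\varpi(1+|u|^2)$. Finally, the drift of $\mathbb E_t\xi_t$ is $-a(u)\ge\frac14|u|^2-C$.

On $\{Y^U(0)\le-L_0\}$, the drift of $\Lambda$ is thus at least
$$
\big(\tfrac12k+\tfrac n4-\varpi\big)|u|^2-C_n\alpha.
$$
Fix $n$ so large that the bracket is nonnegative. We also have $c\alpha-C\le\Lambda\le C\alpha$. In particular, $\Lambda\le C$ on $\{Y^U(0)\ge-L_0\}$ and at time $T$.

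Stop at the first time after $t$ at which $Y^U(0)\ge-L_0$, or at $T$. The local martingale part of $\Lambda$ is a martingale by Lemma 2.7, so
$$
\alpha_t\le C+C\,\mathbb E_t\int_t^T\alpha_s\,ds.
$$
Gronwall's lemma, applied to $\sup_{s\ge t}\|\alpha_s\|_\infty$, completes the proof. ∎

### 4.3 A local estimate in the absence of gambles

The next result says that little trading can take place on a short interval if the state at its end is almost known at its start.

**Proposition 4.4.** Suppose that there is no gamble, and fix $k$. There is a modulus $\omega$ such that
$$
\|Y_\tau-\eta\|_0+\mathbb E_\tau\int_\tau^{\tau'}\beta_k^2\,ds\le\omega\Big(\mathbb E_\tau\big[\|Y_{\tau'}-\eta\|_0+\tau'-\tau\big]\Big)\tag{4.4}
$$
for all balanced $u$, all stopping times $\tau\le\tau'$ and all $\mathcal F_\tau$-measurable $\eta$ with values in $\mathcal C_{L_*}$.

*Proof.* By (2.3), (2.4) and (A.1),
$$
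\begin{aligned}
\|Y_\tau-\eta\|_k^2+\mathbb E_\tau\!\int_\tau^{\tau'}\!\|Z\|_k^2ds&=\mathbb E_\tau\Big\|Y_{\tau'}-\eta+\int_\tau^{\tau'}\!\mathcal L\,ds\Big\|_k^2\\
&\le2\,\mathbb E_\tau\|Y_{\tau'}-\eta\|_k^2+C\Big(\mathbb E_\tau\!\int_\tau^{\tau'}\!(1+|u|^2)ds\Big)^{1/2}.
\end{aligned}
$$
The left side of (4.4) is bounded and $\mathcal C_{L_*}$ is compact. It therefore suffices to show that $\mathbb E_\tau\int_\tau^{\tau'}|u|^2ds$ is uniformly small wherever the argument of $\omega$ is small.

Suppose not. Then there are $\epsilon>0$, data $(u^n,\tau_n,\tau_n',\eta_n)$ and non-null events $H_n\in\mathcal F_{\tau_n}$ on which the argument of $\omega$ is at most $1/n$ and
$$
\mathbb E_{\tau_n}\int_{\tau_n}^{\tau_n'}|u^n|^2ds\ge\epsilon.
$$
Shrinking $H_n$ and passing to a subsequence, we may assume that $\sup_{H_n}\|\eta_n-y_\nu\|_0\to0$ for a fixed $y_\nu\in\mathcal C_{L_*}$. We work under $\mathbb P(\,\cdot\,|H_n)$ and construct a gamble.

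*Step 1: time change.* On $[\tau_n,\tau_n']$, consider $\int_{\tau_n}^\cdot u^n\cdot dB$, $R^{u^n}-R^{u^n}_{\tau_n}$ and $Y^{u^n}$. Reparametrize these processes by the clock $\int_{\tau_n}^\cdot\beta_2^2\,ds$, and keep them constant after $\tau_n'$. Call the results $M^n$, $R^n$ and $Y^n$.

Regard $Y^n$ as a $\mathbb W_1$-valued process. In the new time, all drifts and quadratic variations have uniformly bounded densities. The lifetimes have uniformly bounded moments by (A.1), and $Y^n$ stays in a fixed compact set. By Kolmogorov's criterion, $(M^n,\langle M^n\rangle,Y^n)$ is tight in $C([0,\infty];\mathbb R^2\times\mathcal C_{L_*})$. Moreover,
$$
\int_{\tau_n}^{\tau_n'}(1+|u^n|)\,ds\to0\quad\text{in }L^1,\tag{4.5}
$$
so $R^n-M^n+\frac12\langle M^n\rangle\to0$ uniformly in probability.

*Step 2: the limit.* Take a limit in law, with its augmented natural filtration. The martingales $M^n$ and $(M^n)^2-\langle M^n\rangle$ are bounded in every $L^j$. By Lemma 2.7, the martingales $\mathsf S_{R^n}Y^n$ are bounded in $L^q$. Their limits are therefore uniformly integrable martingales.

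Hence the limit has the form $(M,\langle M\rangle,Y)$, with $\epsilon\le\mathbb E\langle M\rangle_\infty<\infty$ and $Y_\infty=y_\nu$. With $R=M-\frac12\langle M\rangle$, it satisfies $Y_t=\mathbb E_t[\mathsf S_{R_\infty-R_t}y_\nu]$. Condition 2 of Definition 4.1 follows from Lemma 2.7(1) and Fatou's lemma.

*Step 3: the first-order condition.* Fix $s>0$ and put
$$
\mathcal I=\int_0^s\Big(DG(Y)[d\langle Y',M\rangle]-K(Y)\,d\langle M\rangle\Big).
$$
For a uniform partition $(s_j)$ of $[0,s]$ with mesh $h$ and increments $\Delta_j$, put
$$
\mathcal I_h=\sum_j\Big(DG(Y_{s_j})[\Delta_jY']\,\Delta_jM-K(Y_{s_j})(\Delta_jM)^2\Big).
$$
Define $\mathcal I^n$ and $\mathcal I_h^n$ in the same way from $(M^n,Y^n)$.

Apply the product rule on each subinterval. The drift terms and the freezing of the coefficients each contribute $O(h^{3/2})$ in $L^1$. The martingale terms are orthogonal and each has variance $O(h^2)$. Thus $\mathbb E|\mathcal I_h^n-\mathcal I^n|\le C_s\sqrt h$, uniformly in $n$.

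By (3.2) and (4.5), $\mathcal I^n\to0$ in $L^1$. Since $\mathcal I_h$ is a continuous functional of the path, Fatou's lemma gives $\mathbb E|\mathcal I_h|\le C_s\sqrt h$. As $h\to0$, $\mathcal I_h\to\mathcal I$ in probability, so $\mathcal I=0$. This is (4.1). We have constructed a gamble, which is a contradiction. ∎

## 5 Existence of Time-Consistent Equilibria in General Incomplete Markets

**Theorem 5.1.** Under Assumptions 2.1 and 2.2, if the criterion admits no gamble, then an equilibrium exists.

### 5.1 A selection principle

Let $\mathcal C$ be a compact metric space. For a countable set $D\subset[0,T]$, let $E_D=\prod_{t\in D}L^0(\mathcal F_t;\mathcal C)$, with coordinatewise convergence in probability. This is a Polish space, but it is not compact in general.

Call $\mathcal A\subset E_D$ *stable* if it has the following property. For every $t\in D$, every sequence $x^i\in\mathcal A$ and every partition $(H_i)\subset\mathcal F_t$, there is $x\in\mathcal A$ such that $x_s=x_s^i$ on $H_i$ for all $s\in D$ with $s\ge t$. Nothing is required of $x$ before $t$. Coordinate projections of stable sets are stable.

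**Lemma 5.2.** Let $\mathcal A^1\supset\mathcal A^2\supset\cdots$ be nonempty stable subsets of $E_D$. Then some sequence $x^n\in\mathcal A^n$ converges.

*Proof. Step 1.* Let $D$ be finite. We show that $\bigcap_n\overline{\mathcal A^n}$ is nonempty and stable.

Let $t\in D$, and suppose that $x^n\in\mathcal A^n$ and that $x^n_s$ converges for every $s>t$. After passing to a subsequence, this convergence is almost sure.

There are $\mathcal F_t$-measurable integers $N_1<N_2<\cdots$ such that $x_t^{N_n}$ converges a.s. This is the random subsequence device of Kabanov and Stricker (2001). To construct them, take refining finite Borel partitions of $\mathcal C$ with vanishing mesh. Inside the cell chosen at the previous level, choose the first cell that the sequence visits infinitely often. Let $N_n$ be the first visit to the $n$th chosen cell after $N_{n-1}$.

Since $N_n\ge n$, stability gives $\tilde x^n\in\mathcal A^n$ with $\tilde x_s^n=x_s^{N_n}$ for $s\ge t$. The new sequence converges at $t$, and its limits at later times are unchanged. Repeating this from the last element of $D$ to the first proves nonemptiness.

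For stability, approximate each given point of the intersection by points of $\mathcal A^n$, and paste the approximations at $t$. The resulting sequence converges to the required limit at all $s\ge t$. The procedure above then handles the times before $t$.

*Step 2.* In general, choose finite sets $D_k\uparrow D$, and let $p_k$ be the projection onto $E_{D_k}$. Consider the sequences $(F_k)$ of nonempty closed stable sets such that
$$
F_k\subset\bigcap_n\overline{p_k\mathcal A^n},\qquad p_kF_{k+1}\subset F_k.
$$
By Step 1, the sets $\bigcap_n\overline{p_k\mathcal A^n}$ form one such sequence.

Order these sequences by termwise inclusion. By the Lindelöf property, the intersection of a chain is the intersection of a decreasing sequence taken from it. By Step 1, this intersection belongs to the class. Zorn's lemma gives a minimal element $(F_k)$.

Closures of stable subsets of $E_{D_k}$ are stable, again by Step 1. Hence $(\overline{p_kF_{k+1}})_k$ belongs to the class, and minimality shows that $p_kF_{k+1}$ is dense in $F_k$.

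We finish with the Mittag-Leffler argument. Choose $z^k\in F_k$ successively so that $p_kz^{k+1}$ is within $2^{-k}$ of $z^k$ in every coordinate. The coordinates converge, and their limits define $z\in E_D$ with $p_kz\in F_k$ for all $k$. Finally, choose $x^n\in\mathcal A^n$ with $p_nx^n$ within $1/n$ of $p_nz$. ∎

Convergence of the states at dyadic times is enough to pass to the limit in the equation.

**Lemma 5.3.** Let $t^*\in(0,T]$, and let $D$ be the set of dyadic multiples of $t^*$ in $[0,t^*]$. Let $u^n$ be exposures that agree on $[t^*,T]$ and satisfy $\sup_n\ell(u^n)<\infty$. Assume one of the following:

(i) the $u^n$ are uniformly bounded on $[0,t^*)$;

(ii) the $u^n$ are balanced and there is no gamble.

If $Y_t^{u^n}$ converges in probability for every $t\in D$, then $\Gamma(u^n)$ converges in $\mathbb L^2$. If also $u^n\to u$ in $\mathbb L^2$, then $u$ is admissible and $\Gamma(u^n)\to\Gamma(u)$.

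*Proof.* See Appendix B.3. ∎

### 5.2 Construction of an equilibrium

Capping a strategy would destroy the equality (3.2). Instead we rotate it towards an artificial source of noise.

Adjoin an independent Brownian motion $B^{d+1}$. All preceding results apply to the enlarged model. In this subsection, exposures take values in $\mathbb R^{d+1}$ but are progressive for the original filtration $\mathbb F$. For such $u$, the pair $(\xi^u_t,B)$ is independent of $(B_s^{d+1})_{s\le t}$. Hence $Y^u$ and $\Gamma(u)$ are $\mathbb F$-progressive, and the last coordinate of $\Gamma(u)$ vanishes.

**Lemma 5.4.** Let $\Theta:\mathbb R^{d_0}\to\mathbb R^{d+1}$ be bounded and continuous. For every admissible $\bar u$ and every $t^*\in(0,T]$, there is an admissible $u$ such that
$$
u=\Theta(\mathsf P\Gamma(u))\ \text{ on }[0,t^*),\qquad u=\bar u\ \text{ on }[t^*,T].
$$

*Proof.* Let $\mathcal U$ consist of the exposures that equal $\bar u$ on $[t^*,T]$ and are bounded by $\sup|\Theta|$ before $t^*$. Then $\ell$ is bounded on $\mathcal U$. Put
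$$
f^u_s=\Theta(\mathsf P\Gamma_s(u))\mathbf 1_{\{s<t^*\}},\qquad O_nf(s)=\sup_{0<h\le1/n}\frac1h\int_s^{s+2h}|f_{s'}-f_s|\,ds'.
$$
Let $\mathcal U_n$ be the set of $u\in\mathcal U$ such that
$$
|u_s-f_s^u|\le\mathbb E_s[O_nf^u(s)]\quad\text{a.s., for a.e. }s<t^*.\tag{5.1}
$$
These sets decrease with $n$.

Suppose that $u\in\mathcal U$ satisfies (5.1) on $[t,t^*)$. With $h=1/n$, redefine it for $s<t$ by
$$
u_s=\mathbb E_s\Big[\frac1h\int_{s+h}^{s+2h}f^u_{s'}\,ds'\Big].
$$
This is a backward Tonelli scheme; compare Buckdahn et al. (2005). By locality, the right side depends only on $u|_{[s+h,T]}$. The formula therefore defines $u$ in finitely many steps, and the result belongs to $\mathcal U_n$.

Taking $t=t^*$ shows that $\mathcal U_n$ is nonempty. Pasting along an $\mathcal F_t$-measurable partition preserves (5.1) on $[t,t^*)$. With $D$ as in Lemma 5.3, the sets $\{(Y_t^u)_{t\in D}:u\in\mathcal U_n\}$ are thus stable.

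Lemmas 5.2 and 5.3 give $u^n\in\mathcal U_n$ such that $f^{u^n}$ converges in $\mathbb L^2$, say to $f$. By the Hardy–Littlewood maximal inequality and Lebesgue's differentiation theorem,
$$
\|O_nf^{u^n}\|_{\mathbb L^2}\le\|O_nf\|_{\mathbb L^2}+C\|f^{u^n}-f\|_{\mathbb L^2}\to0.
$$
So $u^n\to f$ in $\mathbb L^2$ on $[0,t^*)$, by (5.1). The last assertion of Lemma 5.3 completes the proof. ∎

*Proof of Theorem 5.1.* For $v\in\mathbb R^{d_0}$, let $\lambda=\min(1,n^2/|v|^2)$ and
$$
\Theta_n(v)=\lambda v+\sqrt{\lambda(1-\lambda)}\,|v|\,e_{d+1}.
$$
This map is continuous, equals $v$ when $|v|\le n$, and satisfies
$$
\Theta_n(v)\cdot v=|\Theta_n(v)|^2\le n^2.\tag{5.2}
$$
Let $\mathcal V_n$ be the set of balanced exposures with $u=\mathsf P\Gamma(u)$ on $\{|\mathsf P\Gamma(u)|\le n\}$. These sets decrease. They are nonempty by (5.2) and Lemma 5.4 with $t^*=T$. Their elements satisfy $\ell(u)\le L_*$ by Proposition 4.3.

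Paste countably many elements of $\mathcal V_n$ on $[t,T]$ along an $\mathcal F_t$-measurable partition, and extend by zero before $t$. The result is admissible because of the uniform bound $L_*$. By locality, it satisfies the conditions defining $\mathcal V_n$ on $[t,T]$. Lemma 5.4 with $\Theta_n$ changes it before $t$ into an element of $\mathcal V_n$.

Let $D$ be the set of dyadic multiples of $T$ in $[0,T]$. We have shown that the sets $\{(Y^u_t)_{t\in D}:u\in\mathcal V_n\}$ are stable. Lemmas 5.2 and 5.3 give $u^n\in\mathcal V_n$ such that $\Gamma(u^n)$ converges in $\mathbb L^2$. Balance implies $|u^n|\le|\Gamma(u^n)|$, so
$$
|u^n-\mathsf P\Gamma(u^n)|\le2|\Gamma(u^n)|\mathbf 1_{\{|\Gamma(u^n)|>n\}}\to0\quad\text{in }\mathbb L^2.
$$
Hence $u^n$ converges in $\mathbb L^2$ to a strategy $u$ of the original market. By Lemma 5.3, $u$ is admissible and $u=\mathsf P\Gamma(u)$. Theorem 3.1 shows that it is an equilibrium. ∎

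## 6 Uniqueness in the Incomplete Factor Model

**Assumption 6.1.** We have $r_t=r(t,X_t)$ and $\theta_t=\theta(t,X_t)$ for Borel functions $r$ and $\theta$, where the finite-dimensional factor solves
$$
dX_t=b(t,X_t)\,dt+\Sigma(t,X_t)\,dB_t,\qquad X_0=x_0.
$$
The functions $b$ and $\Sigma$ are Borel and uniformly Lipschitz in $x$. Moreover, $b(\cdot,0)$ and $\Sigma$ are bounded, and $\Sigma\Sigma^\top\ge cI$.

**Theorem 6.2.** Let Assumptions 2.1, 2.2 and 6.1 hold, and suppose that the criterion admits no gamble. Then there is exactly one admissible equilibrium, up to $dt\otimes d\mathbb P$-null sets. It is an equilibrium at every $t\in[0,T)$.

Theorems 4.2, 5.1 and 6.2 give the following.

**Corollary 6.3.** Let $U$ satisfy Assumption 2.2(1). Consider the criterion (1.1) with constant $\gamma\ge0$, or a criterion from Example 2.3(ii). Under Assumption 2.1 an equilibrium exists. If Assumption 6.1 also holds, it is unique among admissible strategies and is an equilibrium at every time.

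The model of Cao et al. (2025) has exponential $U$, one stock, and one factor driven by $\rho B^1+\sqrt{1-\rho^2}\,B^2$. Corollary 6.3 gives an equilibrium in their sense for every $\rho\in[-1,1]$.

We prepare the proof with three lemmas. The first measures how quickly the factor forgets recent information.

**Lemma 6.4.** Let $f$ be a bounded Borel map into a separable Hilbert space. For $t\le s\le s'\le T$ with $t<s'$,
$$
\mathbb E_t\big|\mathbb E_sf(X_{s'})-\mathbb E_tf(X_{s'})\big|^2\le C\,\frac{s-t}{s'-t}\,\mathbb E_t\big|f(X_{s'})-\mathbb E_tf(X_{s'})\big|^2.
$$

*Proof.* See Appendix B.4. ∎

Let $\mathbb G^t$ be the augmented filtration on $[t,T]$ generated by $X_t$ and the increments of $B$ after $t$. Call a process *factor-driven from $t_0$* if, for every $t\ge t_0$, its restriction to $[t,T]$ has a $\mathbb G^t$-progressive version. This property is closed in $\mathbb L^2$.

If an admissible $u$ has this property, then $Y^u$ is $\mathbb G^t$-adapted on $[t,T]$, by independence of Brownian increments. Hence $Y^u_t$ is a function of $X_t$ for $t\ge t_0$. Since $Z^u$ is the density of $\langle Y^u,B\rangle$, the process $\Gamma(u)$ is also factor-driven from $t_0$.

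**Lemma 6.5.** Suppose that there is no gamble. For every $\epsilon>0$ there is $\delta>0$, independent of $t_0$, such that every equilibrium that is factor-driven from $t_0$ satisfies $\|\beta_3\|_{[(t_0-\delta)^+,t_0]}\le\epsilon$.

*Proof.* Fix a large integer $n$, and put $h_j=n^{-j}$ and $\delta=h_{n+1}$. Let $t\in[(t_0-\delta)^+,t_0]$. If $t+h_1\ge T$, then (4.4) with $\tau'=T$ and $\eta=\Phi$ gives $\mathbb E_t\int_t^T\beta_3^2ds\le\omega(1/n)$.

Otherwise, consider the $n$ intervals $[t+h_{j+1},t+h_j]$, $1\le j\le n$. They do not overlap, so by Lemma 2.7 the events
$$
\Big\{\mathbb E_t\int_{t+h_{j+1}}^{t+h_j}\beta_1^2\,ds\le C/n\Big\},\qquad 1\le j\le n,
$$
cover $\Omega$. On the $j$th event, put $s=t+h_{j+1}$, $s'=t+h_j$ and $\eta=\mathbb E_tY_{s'}$. Note that $s\ge t_0$.

By (2.3) and (2.4), $\mathbb E_t\|Y_s-\mathbb E_sY_{s'}\|_0\le C/n$. Since $Y_{s'}$ is a function of $X_{s'}$, Lemma 6.4 gives $\mathbb E_t\|\mathbb E_sY_{s'}-\eta\|_0\le Cn^{-1/2}$. Now (4.4) on $[t,s]$ yields
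$$
\mathbb E_t\int_t^{t_0}\beta_3^2\,ds\le\omega(Cn^{-1/2}).
$$
It remains to take $n$ large. ∎

**Lemma 6.6.** There is $\epsilon_0>0$ with the following property. Let $u^*$ be an equilibrium, and let $I=[t_1,t_0]$ satisfy $\|\beta_3^{u^*}\|_I\le\epsilon_0$. Let $u$ be a strategy that equals $u^*$ after $t_0$, vanishes before $t_1$, and satisfies $\|u-u^*\|_I\le2\epsilon_0$. Then $u$ is admissible and
$$
\|\mathsf P\Gamma(u)-u^*\|_I\le\tfrac12\|u-u^*\|_I.
$$

*Proof.* See Appendix B.5. ∎

*Proof of Theorem 6.2.* Let $u^*$ be an equilibrium given by Theorem 5.1. Take $\delta$ from Lemma 6.5 with $\epsilon=\epsilon_0$.

*Step 1: uniqueness.* Suppose that all equilibria agree on $[t_0,T]$ and are factor-driven from $t_0$. This is trivially true for $t_0=T$. Put $t_1=(t_0-\delta)^+$ and $I=[t_1,t_0]$.

By Lemma 6.5, every equilibrium $u$ satisfies $\|\beta_3^u\|_I\le\epsilon_0$, and so $\|u-u^*\|_I\le2\epsilon_0$. Lemma 6.6, applied to $u\mathbf 1_{[t_1,T]}$, shows that $u=u^*$ on $I$.

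Next put $u^0=u^*\mathbf 1_{[t_0,T]}$ and $u^{n+1}=\mathsf P\Gamma(u^n)\mathbf 1_{[t_1,T]}$. By Lemma 6.6, these strategies are admissible and converge to $u^*$ on $[t_1,T]$. Each is factor-driven from $t_1$, hence so is $u^*$. After finitely many such steps we reach time $0$.

*Step 2: equilibrium at every time.* For the strategy $u^*$ and $h\le T$, put
$$
b_k(h)=\sup_t\|\beta_k\|_{[t,(t+h)\wedge T]}.
$$
By Step 1 and Lemma 6.5, $b_3(h)\to0$ as $h\to0$.

Fix $t$ and let $s'=(t+h)\wedge T$. On $[t,s']$ write $Z=Z^{(1)}+Z^{(2)}$, where the two terms are the martingale integrands of $Y_{s'}$ and of $\int_t^{s'}\mathcal L\,ds$. By (2.4) and (A.1),
$$
\mathbb E_t\int_t^{s'}\|Z^{(2)}\|_2^2\,ds\le Cb_2(h)^2b_3(h)^2.
$$
If $s'=T$, then $Z^{(1)}=0$. Otherwise, for $\lambda\in(0,1)$, Lemma 6.4 gives
$$
\mathbb E_t\int_t^{t+\lambda h}\|Z^{(1)}\|_2^2\,ds\le C\lambda\,\mathbb E_t\int_t^{t+h}\|Z^{(1)}\|_2^2\,ds\le C\lambda\,b_2(h)^2.
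$$
By (3.1), $\beta_2\le C(1+\|Z\|_2)$. Since also $\sqrt h\le b_2(h)$, we obtain
$$
b_2(\lambda h)\le C\big(\sqrt\lambda+b_3(h)\big)\,b_2(h).
$$
Fix $\lambda$ with $2C\sqrt\lambda\le\lambda^{1/3}$. Then $b_2(\lambda h)\le\lambda^{1/3}b_2(h)$ for all small $h$, and iteration gives $b_2(h)\le Ch^{1/3}$. Thus $e(t,\varepsilon)\le C\varepsilon^{2/3}$ for every $t$, and Theorem 3.1 applies. ∎

## 7 An Example with a Self-Fulfilling Gamble

We now show that the form of the trade-off in (1.1) matters. Let $U(x)=-e^{-x}$ and $A_t=\mathbb E_te^{-\xi_t}$.

Choose a smooth function $\varphi$ with $|\varphi'|\le1$ and $\varphi(s)=|s|$ for $|s|\ge1$. Define the smoothed minimum $\operatorname{smin}(a,b)=\frac12(a+b-\varphi(a-b))$. Choose also a smooth nondecreasing function $\vartheta$ with $\vartheta(a)=0$ for $a\le2^{30}$ and $\vartheta(a)=a$ for large $a$. Consider
$$
J_t=-\operatorname{smin}\big(A_t,\ \operatorname{Var}_t[\xi_t]+2^{22}+\vartheta(A_t)\big).\tag{7.1}
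$$
This criterion is nondecreasing in expected utility and nonincreasing in variance.

Up to constants, its local utilities are $-\lambda_1e^{-x}-\lambda_2(x-\mathbb E_t\xi_t)^2$, with $\lambda_i\ge0$ and $\lambda_1+\lambda_2\ge1$. Hence $K=2\lambda_1A+2\lambda_2>0$. Since $J=-A$ for large $A$, Assumption 2.2 holds.

**Proposition 7.1.** Let $d=2$, $d_0=1$, $\sigma=1$ and $r=\theta=0$. For the criterion (7.1), the zero strategy is an equilibrium with value $-1$. There is a second equilibrium with $J(0,u)=-2^{16}$. Hence (7.1) admits a gamble, and Theorem 6.2 is false without the hypothesis on gambles.

*Proof.* Let $Z^A$ and $Z^\xi$ be the martingale integrands of $A_t$ and $\mathbb E_t\xi_t$. Then
$$
\Gamma=\frac{\lambda_1Z^A-2\lambda_2Z^\xi}{2\lambda_1A+2\lambda_2}.\tag{7.2}
$$
The assertion about the zero strategy follows. For the second equilibrium we construct the wealth $W$ together with a planar process $(b_t,A_t)$. We then check that $b_t=-\mathbb E_t\log_2(W_T/W_t)$ and $A_t=\mathbb E_t[W_t/W_T]$.

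*Step 1: two arcs.* Define
$$
\begin{aligned}
\mathsf c_1(y)&=\Big(\log_2y-\frac{y-1}{255},\ y^2\Big),&&y\in[1,1024],\\
\mathsf c_2(y)&=\big(\log_2y,\ 2^{20}y(33-y)\big),&&y\in[2,32].
\end{aligned}
$$
Consider the triangle with vertices
$$
O=\mathsf c_1(1)=(0,1),\qquad Q_1=\mathsf c_1(256)=(7,2^{16}),\qquad Q_2=\mathsf c_2(16)=(4,272\cdot2^{20}).
$$
A point $(b,A)$ is interior to it whenever
$$
2^{16}<A<272\cdot2^{20}\min\{b/4,(7-b)/3\}.
$$
The three endpoints of the arcs other than $O$ are $(10-\frac{1023}{255},\,2^{20})$, $(1,\,62\cdot2^{20})$ and $(5,\,32\cdot2^{20})$. All three satisfy these inequalities.

*Step 2: the strategy.* We work on $[0,\infty)$ and then map this interval onto $[0,T)$ by a deterministic time change. Start at $Q_1$. A round that starts at $Q_i$ has two phases.

- The state follows $\mathsf c_i(y)$, where $y$ moves with the increments of $B^1$ until it reaches an endpoint. Wealth is kept proportional to $y$.
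- Wealth is then held constant while an increment of $B^2$ is used to draw $O$, $Q_1$ or $Q_2$. The probabilities are the barycentric coordinates of the endpoint just reached. During this phase the state is the conditional expectation of the vertex drawn.

At $O$, trading stops forever. Each round ends at $O$ with probability at least some $p_0>0$, so the number of rounds has a geometric tail.

*Step 3: identification of the moments.* Along either arc, $A/y$ and $\log_2y-b$ are affine in $y$. Hence $A/W$ and $\log_2W-b$ are local martingales, bounded over any fixed number of rounds.

The second is dominated by a constant times the number of rounds. For the first, note that $A\le2^{30}$. Each drawing therefore assigns at least the fraction $p_02^{-30}$ of the expectation of $A/W$ to the vertex $O$. The expectation carried by paths that have not stopped thus decays geometrically.

Both processes are consequently uniformly integrable martingales. Since the final state is $O$, the processes $b$ and $A$ are the stated conditional moments. In particular, the strategy is admissible.

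*Step 4: the first-order condition.* On the first arc, $A\le2^{20}$, so $\lambda_2=0$. Since $A=y^2$, we have $Z^A=2Au$, and (7.2) gives $\Gamma=u$.

On the second arc, $A\ge2^{25}$. From $x^2\le0.55(e^x+e^{-x})$ and $\mathbb E_te^{\xi_t}\le1$, we get $\operatorname{Var}_t[\xi_t]\le0.55(A+1)$. So the second argument in (7.1) is smaller than $A-1$. Since also $\vartheta'(A)=0$, we have $\lambda_1=0$. Here $\mathbb E_t\xi_t=-\log y$, so $Z^\xi=-u$ and again $\Gamma=u$.

At all other times $u=0$ and $\mathsf PZ^A=\mathsf PZ^\xi=0$. Thus (3.1) holds, and $J(0,u)=-A_0=-2^{16}$. ∎

## 8 Concluding Remarks

For the utility–risk criteria considered here, correlation and a long horizon do not by themselves obstruct the existence of equilibria in bounded markets, or their uniqueness in elliptic factor models. Both follow once the investor cannot sustain trading in a fair asset. For the utility–variance criterion this holds because the hedging demand is proportional to the volatility of a single conditional expectation, which in a fair market becomes a martingale after a change of measure.

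Some questions remain. We do not prove uniqueness for path-dependent coefficients, or among strategies with unbounded conditional expected utility. We also do not know whether existence can fail for a criterion that admits gambles, or which of the higher-order penalties in Example 2.3(iii) admit them.

## Appendix A: Inequalities for BMO Martingales

We use the following standard facts; see Kazamaki (1994). For stopping times $\tau\le\tau'$ with values in $I$ and integers $j\ge1$, the energy inequality states that
$$
\mathbb E_\tau\Big(\int_\tau^{\tau'}|f|^2ds\Big)^j\le j!\,\|f\|_I^{2j-2}\,\mathbb E_\tau\int_\tau^{\tau'}|f|^2ds\le j!\,\|f\|_I^{2j}.\tag{A.1}
$$
Summing over $j$ gives the John–Nirenberg inequality
$$
\mathbb E_\tau\exp\Big(\lambda\int_\tau^{\tau'}|f|^2ds\Big)\le2\qquad\text{if }0\le\lambda\|f\|_I^2\le\tfrac12.\tag{A.2}
$$
If $N$ is a continuous BMO martingale, its stochastic exponential $\mathcal E(N)$ is a positive uniformly integrable martingale. It satisfies the reverse Hölder inequality
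$$
\mathbb E_\tau\big[(\mathcal E(N)_{\tau'}/\mathcal E(N)_\tau)^q\big]\le C,\tag{A.3}
$$
where $q>1$ and $C$ depend only on a bound for the BMO norm of $N$.

## Appendix B: Technical Proofs

### B.1 Proof of Lemma 2.7

*Step 1: moments.* For $\lambda\in(0,1)$, the drift of $e^{\lambda R}$ is
$$
\lambda e^{\lambda R}\Big(r+\theta\cdot u-\frac{1-\lambda}2|u|^2\Big)\le C_\lambda e^{\lambda R}.
$$
Hence $\mathbb E_\tau e^{\lambda(R_{\tau'}-R_\tau)}\le C_\lambda$ for every exposure. By Jensen's inequality, $\alpha_t=\mathbb E_te^{-\zeta\xi_t}\ge c$. These constants do not depend on $L$.

Write the positive martingale $e^{-\zeta R}\alpha$ as $\alpha_0\mathcal E(N)$. Take logarithms and localize. Since $c\le\alpha\le L$ and $a(u)\le C-\frac14|u|^2$, we get
$$
\mathbb E_\tau\Big[\tfrac12(\langle N\rangle_T-\langle N\rangle_\tau)+\tfrac\zeta4\int_\tau^T|u|^2ds\Big]\le C(L).
$$
So $u$ and $N$ have bounded BMO norms. Then (A.3), with $q\in(1,2)$, bounds $\mathbb E_\tau e^{-q\zeta(R_{\tau'}-R_\tau)}$. Together with the case $\lambda=q/2$ above, this proves the moment bound.

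*Step 2: dynamics.* The map $(x,y)\mapsto\mathsf S_xy$ is $C^2$ from $\mathbb R\times\mathbb W_{k+3}$ to $\mathbb W_k$. If $d\Upsilon=-g\,dt+\mathcal Z\cdot dB$ in every $\mathbb W_k$, Itô's formula therefore gives
$$
d(\mathsf S_{R^v}\Upsilon)=\mathsf S_{R^v}\big\{(\mathcal L(v,\Upsilon,\mathcal Z)-g)\,dt+(\mathcal Z+v\,\Upsilon')\cdot dB\big\}.\tag{B.1}
$$
The process $\mathsf S_{R_t}Y_t=\mathbb E_t[\mathsf S_{R_T}\Phi]$ is a martingale in every $\mathbb W_k$, hence a stochastic integral. Applying $\mathsf S_{-R}$ shows that $Y$ is a continuous Itô process, and (B.1) identifies its drift as in (2.3).

The moment bound gives $Y\in\mathcal C_L$, and (2.4) follows. Formula (2.5) is (B.1) for $\Upsilon=Y^v-Y^u$.

*Step 3: the bound on $Z$.* Let $\tau_0=t$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $|R-R_{\tau_i}|=1$, capped at $T$. On $[\tau_i,\tau_{i+1}]$, the martingale $\mathsf S_{R-R_{\tau_i}}Y$ is bounded. So are the shifts involved and their inverses. Hence
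$$
\mathbb E_{\tau_i}\int_{\tau_i}^{\tau_{i+1}}\|Z+uY'\|_k^2\,ds\le C\mathbf 1_{\{\tau_i<T\}}.
$$
By (A.1),
$$
\mathbb E_t\sum_i\mathbf 1_{\{\tau_i<T\}}\le1+\mathbb E_t\sum_i|R_{\tau_{i+1}}-R_{\tau_i}|^2\le1+2\,\mathbb E_t\Big[\int_t^T|u|^2ds+\Big(\int_t^T|a(u)|ds\Big)^2\Big]\le C.
$$
Summing over $i$ and using the BMO bound on $u$ completes the proof. ∎

### B.2 Proof of Lemma 3.2

Put $v=u+h$ and $e=e(t,\varepsilon)$, and note that $e\le C$. Let
$$
\chi_s=\xi^v_s-\xi_s^u=\int_s^T\Big(h\cdot(\theta-u)-\tfrac12|h|^2\Big)ds'+\int_s^Th\cdot dB.
$$
We have $\int|h||u|\,ds\le C\sqrt\varepsilon\,(\int|u|^2ds)^{1/2}$. So (A.1) and (A.2) give, for every stopping time $\tau$ and every $j$,
$$
\mathbb E_\tau|\chi_\tau|^j\le C_j\varepsilon^{j/2},\qquad\mathbb E_\tau e^{j|\chi_\tau|}\le C_j.
$$
Also, $\|\mathsf S_{x+\chi}\Phi-\mathsf S_x\Phi\|_0\le Cw(x)|\chi|e^{\kappa|\chi|}$. By Lemma 2.7(1) and Hölder's inequality, $\ell(v)\le C$ and $\|\delta Y\|_0\le C\sqrt\varepsilon$. Moreover, $\delta Y_{t+\varepsilon}=0$.

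In the notation of (2.5), $\|F\|_1\le C\beta_2$. The inequalities of Doob and Cauchy–Schwarz, together with (A.1), give
$$
\mathbb E_t\sup_{t\le s\le t+\varepsilon}\big(|\Delta_s|^2+\|Y_s-Y_t\|_0^2\big)\le Ce,\qquad\mathbb E_t\Big(\int_t^{t+\varepsilon}\|F_s\|_1ds\Big)^2\le C\varepsilon e.\tag{B.2}
$$
Let $\tau$ be the first time at which $|\Delta|=1$, capped at $t+\varepsilon$. Then $\mathbb P(\tau<t+\varepsilon\,|\,\mathcal F_t)\le Ce$, and (2.5) gives
$$
\delta Y_t=\mathbb E_t\Big[\mathsf S_{\Delta_\tau}\delta Y_\tau+\int_t^\tau\mathsf S_{\Delta_s}F_s\,ds\Big].
$$
Each of the following errors is $O(\sqrt\varepsilon\,e)$ in $\mathbb W_0$.

- The first term is $O(\sqrt\varepsilon)$ and vanishes unless $\tau<t+\varepsilon$.
- Removing the shift from the integral is controlled by (B.2), because $\|\mathsf S_xF-F\|_0\le C|x|\|F\|_1$ for $|x|\le1$.
- Extending the integral to $t+\varepsilon$ is controlled by $\mathbb E_\tau\int_\tau^{t+\varepsilon}\beta_2\,ds\le C\sqrt\varepsilon\,\mathbf 1_{\{\tau<t+\varepsilon\}}$.

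Thus $\delta Y_t=\mathbb E_t\int_t^{t+\varepsilon}F_sds+O(\sqrt\varepsilon\,e)$, and in particular $\|\delta Y_t\|_0^2\le C\varepsilon e$. Taylor's formula and (B.2) yield
$$
J(t,v)-J(t,u)=\mathbb E_t\int_t^{t+\varepsilon}DG(Y_s)[F_s]\,ds+O(\sqrt\varepsilon\,e).
$$
Finally, $F=(\theta\cdot h)Y'+h\cdot Z'-(u\cdot h+\frac12|h|^2)(Y'-Y'')$. Hence $DG(Y)[F]=K(Y)\big(h\cdot(\Gamma-u)-\frac12|h|^2\big)$. ∎

### B.3 Proof of Lemma 5.3

Write $Y^n=Y^{u^n}$. These processes take values in a common set $\mathcal C_L$, with $L=L_*$ in case (ii). There is a modulus $\omega$ such that
$$
\mathbb E\|Y_\tau^n-\eta\|_0\le\omega\big(\mathbb E[\|Y^n_{\tau'}-\eta\|_0+\tau'-\tau]\big)\tag{B.3}
$$
for all stopping times $\tau\le\tau'\le t^*$ and all $\mathcal F_\tau$-measurable $\eta\in\mathcal C_L$. In case (i) this follows from (2.3), (2.4) and the Cauchy–Schwarz inequality. In case (ii) it follows from Proposition 4.4 and Jensen's inequality.

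*Step 1: the limit is continuous.* Let $(Y_t)_{t\in D}$ be the limit. Each of its coordinates in an orthonormal basis of $\mathbb W_0$ is a bounded quasimartingale, because $\sup_n\mathbb E\int\|\mathcal L^n\|_0ds<\infty$. Quasimartingales a.s. have one-sided limits along $D$ at every point (Dellacherie and Meyer, 1982, Chapter VI). By compactness of $\mathcal C_L$, the same is true of $Y$.

Put $\bar Y_t=Y_{t+}$ for $t<t^*$ and $\bar Y_{t^*}=Y_{t^*}$. This process is adapted and càdlàg.

Inequality (B.3) passes to $Y$ for stopping times with finitely many values in $D$. Taking $\tau=t$, $\tau'\downarrow t$ and $\eta=\bar Y_t$ shows that $Y_t=\bar Y_t$ for $t\in D$. Approximation from the right then extends (B.3) to $\bar Y$ and to all stopping times.

In a Brownian filtration, every stopping time $\tau>0$ is announced by a sequence $\tau_j$. Since martingales are continuous, $\eta_j=\mathbb E_{\tau_j}\bar Y_\tau\to\bar Y_\tau$. Applying (B.3) to $(\tau_j,\tau,\eta_j)$ gives $\bar Y_{\tau-}=\bar Y_\tau$. Hence $\bar Y$ is continuous.

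*Step 2: uniform convergence.* Let $\tau_n$ be the first time at which $\|Y^n-\bar Y\|_0\ge\epsilon$, capped at $t^*$. Let $D_j\subset D$ be the grid with mesh $h=2^{-j}t^*$. Apply (B.3) with $\tau=\tau_n$, with $\tau'$ the first grid point at or after $\tau_n$, and with $\eta=\bar Y_{\tau_n}$. This gives
$$
\epsilon\,\mathbb P\Big(\sup_{t\le t^*}\|Y^n_t-\bar Y_t\|_0\ge\epsilon\Big)\le\omega\Big(\sum_{t\in D_j}\mathbb E\|Y^n_t-\bar Y_t\|_0+\mathbb E\sup_{|s-t|\le h}\|\bar Y_s-\bar Y_t\|_0+h\Big).
$$
Let $n\to\infty$ and then $j\to\infty$. We conclude that $Y^n\to\bar Y$ uniformly in probability. By compactness this holds in every $\mathbb W_k$.

*Step 3: convergence of $Z^n$.* Since $Y^n_{t^*}=Y^{n'}_{t^*}$, Itô's formula gives
$$
\mathbb E\int_0^{t^*}\|Z^n-Z^{n'}\|_1^2ds\le2\,\mathbb E\Big[\sup_t\|Y_t^n-Y_t^{n'}\|_1\int_0^{t^*}\big(\|\mathcal L^n\|_1+\|\mathcal L^{n'}\|_1\big)ds\Big].\tag{B.4}
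$$
The right side tends to zero by Step 2, (2.4) and (A.1). Hence $\Gamma(u^n)$ converges in $\mathbb L^2$.

Suppose now that $u^n\to u$ in $\mathbb L^2$. Then $\xi_t^{u^n}\to\xi_t^u$ in probability. Fatou's lemma gives $\ell(u)\le L$, and Lemma 2.7(1) gives $Y_t^n\to Y_t^u$ in $L^1$. So $\bar Y=Y^u$. Finally, (B.4) with $u$ in place of $u^{n'}$ shows that $\Gamma(u^n)\to\Gamma(u)$. ∎

### B.4 Proof of Lemma 6.4

By summing over coordinates, it suffices to treat scalar $f$. By mollification and $L^2$-approximation, we may assume that $f$, $b$ and $\Sigma$ are smooth in $x$ with bounded derivatives.

Let $X^{s,x}$ denote the flow of the factor equation, and put $g(s,x)=\mathbb Ef(X_{s'}^{s,x})$. The martingale $\mathbb E_sf(X_{s'})$ has the integrand $z_s=\nabla g(s,X_s)\Sigma(s,X_s)$. For $s_1\le s_2\le s'$,
$$
\nabla g(s_1,x)=\mathbb E\big[\nabla g(s_2,X_{s_2}^{s_1,x})\,\partial_xX_{s_2}^{s_1,x}\big].
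$$
The Jacobian is bounded in $L^2$ in terms of $T$ and the Lipschitz constants. Since $\Sigma$ is bounded and uniformly elliptic,
$$
\mathbb E_t|z_{s_1}|^2\le C\,\mathbb E_t|z_{s_2}|^2,\qquad t\le s_1\le s_2\le s'.
$$
If $s\le(t+s')/2$, integrate over $s_1\in[t,s]$ and average over $s_2\in[(t+s')/2,s']$. This gives the assertion. For larger $s$ it holds trivially with $C=2$. ∎

### B.5 Proof of Lemma 6.6

We have $\|u\|_I\le3\epsilon_0$. For $t\in I$, put $\Delta_s=R_s^u-R_t^u$. If $\epsilon_0$ is small, (A.2) and Doob's inequality give
$$
\mathbb E_t\sup_{t\le s\le t_0}e^{8\kappa|\Delta_s|}\le C.\tag{B.5}
$$
Hence $\ell(u)\le CL_*$. In particular, the constants below do not depend on $\epsilon_0$.

Put $\varrho=\|u-u^*\|_I$, and use (2.5) with $\delta Y=Y^u-Y^{u^*}$. We have $\|F\|_2\le C|u-u^*|(\beta_3^{u^*}+|u|)$. By (A.1), (B.5) and the Cauchy–Schwarz inequality,
$$
\mathbb E_t\Big(\int_t^{t_0}\|\mathsf S_{\Delta_s}F_s\|_2\,ds\Big)^4\le C(\epsilon_0\varrho)^4.
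$$
The local martingale $\mathsf S_\Delta\delta Y+\int_t^\cdot\mathsf S_\Delta F\,ds$ is dominated by an $L^4$ random variable, and $\delta Y_{t_0}=0$. Taking conditional expectations and applying the Burkholder–Davis–Gundy inequality, we obtain
$$
\|\delta Y_t\|_2\le C\epsilon_0\varrho,\qquad\mathbb E_t\Big(\int_t^{t_0}\|\mathsf S_{\Delta_s}(\delta Z_s+u_s\,\delta Y_s')\|_1^2\,ds\Big)^2\le C(\epsilon_0\varrho)^4.
$$
Removing the shift with (B.5), and using the bound on $\delta Y$, gives
$$
\mathbb E_t\int_t^{t_0}\|\delta Z\|_1^2\,ds\le C(\epsilon_0\varrho)^2.
$$
Finally,
$$
|\Gamma(u)-\Gamma(u^*)|\le C\big(\|\delta Y\|_2\,\beta_1^{u^*}+\|\delta Z\|_1\big),
$$
so $\|\Gamma(u)-\Gamma(u^*)\|_I\le C\epsilon_0\varrho$. Since $\mathsf P\Gamma(u^*)=u^*$, it remains to choose $\epsilon_0$ with $C\epsilon_0\le\frac12$. ∎
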